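# A Ratchet Effect in the Limit Distribution of Canonical Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical genetic algorithm (CGA) does not converge to the global optimum, but it has a limit distribution. This paper asks whether that distribution must at least favor good solutions, and shows that it need not. If a sufficiently slowly varying objective function is multiplied by a sawtooth of arbitrarily small amplitude, proportional selection acts as a ratchet. Given a suitable population size logarithmic in the string length $l$, a suitable inverse polynomial mutation probability and any crossover that only exchanges bits, the CGA is then driven in polynomial expected time to a prescribed string, and its limit distribution concentrates there. This string may be the minimizer of the original function. A sharp threshold follows: without crossover, with population size $n\to\infty$ and mutation probability $p_n\le1/2$, the limit probability of holding an optimum tends to one for all objective functions if and only if $p_n^{1/n}\to1$. The ratchet also works at the usual mutation probability $c/l$. For fixed $n\ge2$ and $c>0$, without crossover, there are almost constant functions for which about a third of all strings are optimal, while the limit probability of holding an optimum is exponentially small in $l$.

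**Keywords:** canonical genetic algorithm, limit distribution, Markov chains, fixation probability, ratchet

## 1 Introduction

Consider the maximization of a function $f>0$ on $\mathbb B^l=\{0,1\}^l$ by the canonical genetic algorithm (CGA). It applies crossover, bitwise mutation with probability $p$ and unscaled proportional selection to a population of $n$ strings. Rudolph [1] proved that the CGA is an ergodic Markov chain, and concluded that the best fitness $Z_t$ in generation $t$ and the optimal value $f^*$ of a nonconstant $f$ satisfy

$$\lim_{t\to\infty}P\{Z_t=f^*\}<1. \tag{1}$$

His argument does not say where the limit distribution puts its weight. Selection always prefers the better string and mutation is symmetric, so one expects a blurred picture of $f$. Is this true? Does the gap in (1) close as the population grows, and does a small change of $f$ have only a small effect?

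For fixed $n$, the gap does not close as $p\to0$ [2]. It closes under suitable conditions if the selection pressure is also sent to infinity [3, 4, 5], and without scaling a large population can retain a good string when mutation and crossover are mild [6]. Negative runtime results show that proportional selection is too weak for OneMax [7, 8], but even there the CGA without crossover is no worse than random sampling [8].

For rare mutations the standard description is the Boltzmann law of Sella and Hirsh [9], which gives the string $b$ a weight proportional to $f(b)^{2n-2}$. It rests on an approximate fixation probability, as does the algorithmic model of [10]. The closest work is that of Manhart, Haldane and Morozov [11]; see also [12]. They point out that the exact Wright–Fisher model, which is the CGA without crossover, is not reversible. They find the deviation small, however, and argue that the power law still describes the steady state.

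This paper shows that the deviation can accumulate along a path until it decides the outcome. Three results are proved.

* Let $g$ vary sufficiently slowly and let $z$ be any string. An arbitrarily small relative perturbation of $g$ makes the limit distribution concentrate on $z$, provided that $n$ is large, $p$ is exponentially small in $n$, and crossover only exchanges bits (Theorem 1).
* Without crossover and with $p=p_n\le1/2$, the gap in (1) closes for every $f$ as $n\to\infty$ exactly when $p_n^{1/n}\to1$ (Theorem 2).
* For fixed $n$, the CGA can be exponentially worse than guessing on an almost constant function. This holds for $n\ge3$, sufficiently small $lp$ and any such crossover. It also holds for $n\ge2$, any constant $lp$ and no crossover (Theorem 3 and Corollary 2).

The use of an asymmetric periodic profile is borrowed from Brownian ratchets [13] and Parrondo's games [14]. Ueda [15] studied evolution on a fluctuating sawtooth landscape numerically. Here the objective function is static. The effect is unrelated to Muller's ratchet, which relies on one-way mutation.

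Section 2 fixes the model, and section 3 provides the Markov chain tools. The main results are proved in section 4 and compared with the Boltzmann law in section 5.

## 2 Canonical Genetic Algorithms and Sawtooth Perturbations

A population is an $n$-tuple of strings, with $n\ge2$. A generation begins with crossover. Mutation then flips each of the $nl$ bits independently with probability $p\in(0,1/2]$. Finally, selection makes $n$ independent draws, each of which picks $b_i$ with probability $f(b_i)/\sum_jf(b_j)$.

Let $X_t$ be the population after selection. By [1, Corollary 1] its law converges, from any start, to a unique stationary law. Probabilities under this law are written $P_\infty$.

A population is *uniform* if all its strings are equal. A selection step is a *collapse* if all draws pick the same individual. By convexity, a collapse has probability at least $n^{1-n}$ in every generation.

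**Definition 1**
A crossover operator, that is, a fixed random map on populations, is *conservative* if it preserves the number of ones at every position. □

This covers one-point, multipoint and uniform crossover of disjoint pairs in which both children are kept, with any crossover probability including zero. Some restriction is needed, because [1] admits even an operator that writes the optimum into the population. Crossover is assumed to be conservative throughout.

**Definition 2**
A function $g>0$ is *$\eta$-smooth* if $|\log g(b)-\log g(b')|\le\eta$ whenever the Hamming distance $H(b,b')$ is one. For a target $z\in\mathbb B^l$ put $k(b)=H(b,z)$, and let $[k]\in\{0,1,2\}$ denote the residue of $k$ modulo 3. The *sawtooth perturbation* of $g$ with parameter $s$ is

$$f(b)=g(b)\,e^{-s[k(b)]}. \tag{2}$$

□

The functions $f$ and $g$ differ by a factor of at most $e^{2|s|}$. For $s>0$, on the way to $z$, the logarithm of the sawtooth repeatedly rises twice by $s$ and then drops by $2s$. It will turn out that the two small steps gain more than the large step takes back.

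## 3 Fixation Probabilities and Embedded Markov Chains

For $x\in[0,1]$ write $u=x(1-x)$, $m=1-2x$ and

$$K(\lambda)=K_x(\lambda)=\log(1-x+xe^\lambda)-\lambda x\ge0 .$$

Then $K(0)=K'(0)=0$ and $K''=y(1-y)$, where $y=x+K'(\lambda)$. Every higher derivative is $K''$ times a polynomial in $y$. Hence $ue^{-|\lambda|}\le K''(\lambda)\le ue^{|\lambda|}$ and, uniformly for $|\lambda|\le1$,

$$K(\lambda)=\frac u2\lambda^2+\frac{um}6\lambda^3+\frac{u(1-6u)}{24}\lambda^4+O(u|\lambda|^5). \tag{3}$$

Suppose that the population contains two strings with fitness ratio $e^s$, and that mutation is switched off. The frequency $x_t$ of the first string is a Markov chain in which $nx_{t+1}$ is binomial with parameters $n$ and $x_t+K'_{x_t}(s)$. Its transition probabilities satisfy

$$P_s(x,x')=P_0(x,x')\,\exp\{ns(x'-x)-nK_x(s)\}. \tag{4}$$

Let $\rho(s)$ be the probability of absorption in 1 from $x_0=1/n$. A monotone coupling shows that $\rho$ is nondecreasing, and $\rho(0)=1/n$. The central quantity is the odd function

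$$\psi(s)=\psi_n(s)=\log\frac{\rho(s)}{\rho(-s)} .$$

Expansions around neutrality also appear in [11]. What matters here is the sign of the cubic term for all $n$.

**Lemma 1**
For fixed $n$ and $s\to0$,

$$\psi(s)=2(n-1)s-\gamma_ns^3+O(s^4),\qquad \gamma_n=\frac{n^2(n-1)(n-2)}{3(3n-2)(6n^2-11n+6)} .$$

If $n\ge3$, then $\gamma_n\ge(n-1)/63$.

*Proof:*
Let $E$ refer to the chain with $s=0$, and let $E^*$ refer to that chain conditioned on absorption in 1. Then $E^*\varphi(x_t)=nE[x_t\varphi(x_t)]$. Multiplying (4) along paths gives

$$\rho(s)=\frac{e^{(n-1)s}}n\,E^*\exp\Big\{-n\sum_{t\ge0}K_{x_t}(s)\Big\}.$$

The absorption time has a geometric tail, so (3) may be inserted and the exponential expanded. The quadratic term cancels in $\psi$. This yields the stated expansion with $\gamma_n=\frac{n^2}3\sum_tE[x_tu_tm_t]$.

The factorial moments of the binomial distribution give, for one step,

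$$Eu'=\frac{n-1}n\,u,\qquad Eu'm'=\frac{(n-1)(n-2)}{n^2}\,um,$$

$$Eu'^2=\frac{(n-1)(n-2)(n-3)}{n^3}\,u^2+\frac{(n-1)^2}{n^3}\,u .$$

Summing over $t$, with $u_0=(n-1)/n^2$ and $m_0=(n-2)/n$, yields

$$\sum_tEu_t=nu_0,\qquad \sum_tEu_tm_t=nu_0\,\frac{n-2}{3n-2},\qquad \sum_tEu_t^2=nu_0\,\frac{n(n-1)}{6n^2-11n+6}.$$

The formula for $\gamma_n$ follows from $xum=(um-u+4u^2)/2$. The last claim reduces to $(n-3)(3n^2+12n-4)\ge0$. □

The limits must also be taken in the opposite order. Bounding fixation probabilities by exponential sub- and supermartingales goes back to Moran [16]. A linear exponent is too coarse here, so it is replaced by a polynomial in the manner of the WKB method (cf. [17]).

**Lemma 2**
There are absolute constants $A,s_0>0$ such that for $0<s\le s_0$

$$\limsup_{n\to\infty}\Big|\frac{\psi_n(s)}n-2s+\frac{s^3}{54}\Big|\le As^4 .$$

*Proof:*
Let $s$ be small and let $a$ be a real number with $|a|s\le1$. All implied constants below are absolute. Define $G$ on $[0,1]$ by $G(0)=0$ and

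$$G'(x)=2s-\frac m3s^2+\Big(\frac{m^2}9-\frac u3\Big)s^3+as^4 .$$

Then $s<G'<3s$, $G''=\frac23s^2+O(s^3)>0$ and $G(1)=2s-s^3/54+as^4$.

Fix a state $0<x<1$. By continuity there is $\lambda\in[0,2s]$ with $\lambda+s=G'(y)$, where $y=x+K'(\lambda)$. Put $B(\xi)=G(\xi)-G(y)-G'(y)(\xi-y)$. Applying (4) with the parameters $-s$ and $\lambda$ gives

$$E_{-s}\,e^{n(G(x')-G(x))}=e^{nJ}\,E_\lambda\,e^{nB(x')},\qquad J=K(\lambda)-K(-s)-B(x). \tag{5}$$

Since $\lambda=s+O(s^2)$, one has $y-x=us+O(us^2)$. Therefore $B(x)=u^2s^4/3+O(us^5)$ and

$$\lambda=s-\frac m3s^2+\Big(\frac{m^2}9+\frac u3\Big)s^3+(a+O(1))s^4 .$$

It follows that $\lambda^4-s^4=O(s^5)$, $\lambda^3+s^3=2s^3-ms^4+O(s^5)$ and

$$\lambda^2-s^2=-\frac{2m}3s^3+\frac{m^2+2u}3s^4+(2a+O(1))s^5 .$$

When these are inserted in (3), the terms of $J$ of order $s^3$ and $s^4$ cancel, leaving $J=(a+O(1))us^5$. Choose $A$ so that $J\ge0$ for $a=A$ and $J\le-us^5$ for $a=-A$.

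Next, $0\le nB(x')\le s^2\Xi$, where $\Xi=n(x'-y)^2$. Under $E_\lambda$ the variable $nx'$ is binomial with mean $ny$, so Hoeffding's inequality gives $E_\lambda e^\Xi\le3$. Since $y(1-y)\le2u$ and $1/n\le2u$, the binomial fourth moment gives

$$E_\lambda\Xi^2\le3y^2(1-y)^2+y(1-y)/n\le16u^2 .$$

By the Cauchy–Schwarz inequality,

$$1\le E_\lambda e^{nB(x')}\le1+s^2E_\lambda\big[\Xi e^{s^2\Xi}\big]\le1+7us^2 .$$

By (5), under selection $-s$ the process $e^{nG(x_t)}$ is a submartingale for $a=A$. For $a=-A$ and $n\ge7s^{-3}$ it is a supermartingale. Optional stopping places $\rho(-s)$ between the two corresponding values of

$$\frac{e^{nG(1/n)}-1}{e^{nG(1)}-1}.$$

The claim follows because $s<nG(1/n)<3s$ and $1/n\le\rho(s)\le1$. □

For $s>0$, the strength of the ratchet against a slope $\eta$ is measured by

$$\Gamma=\frac{2\psi(s-\eta)-\psi(2s+\eta)}3,\qquad\text{where }\eta=\frac{s^3}{100}. \tag{6}$$

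**Corollary 1**
(a) For every $n\ge3$, one has $\Gamma>0$ for all sufficiently small $s>0$.

(b) There is $s_1\in(0,1/30]$ such that for $0<s\le s_1$ and all $n\ge n_0(s)$,

$$ns^3/60\le\Gamma\le2ns,\qquad\psi(s-\eta)\le3ns,\qquad\psi(2s+\eta)\le5ns .$$

*Proof:*
Lemma 1 gives $\Gamma=2\big(\gamma_n-\frac{n-1}{100}\big)s^3+O(s^4)$, which proves (a). Lemma 2 gives $\liminf_n\Gamma/n\ge2\big(\frac1{54}-\frac1{100}\big)s^3-O(s^4)$, and $2\big(\frac1{54}-\frac1{100}\big)>\frac1{60}$. The upper bounds follow directly from Lemma 2. □

The next lemma is a stationary form of Hajek's drift bound [18].

**Lemma 3**
Let $(Y_j)$ be a Markov chain on $\mathbb B^l$ with stationary law $\nu$ and $E_b\,e^{\lambda H(b,Y_1)}\le M$ for all $b$, where $\lambda>0$. Suppose that a function $U$ satisfies $|U-k|\le M$, and that $E_bU(Y_1)-U(b)\le-\varepsilon<0$ whenever $k(b)\ge d$. Then $\nu\{k\ge d+j\}\le Ce^{-\theta j}$ for $j\ge0$, where $C,\theta>0$ depend only on $\lambda,M,\varepsilon$.

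*Proof:*
The increment of $U$ is at most $H(b,Y_1)+2M$ in modulus. For small $\theta$, Taylor expansion shows that $E_be^{\theta(U(Y_1)-U(b))}$ is at most $1-\theta\varepsilon/2$ if $k(b)\ge d$, and at most a constant $C'$ otherwise. Stationarity gives

$$\frac{\theta\varepsilon}2\sum_{k(b)\ge d}\nu(b)e^{\theta U(b)}\le C'e^{\theta(d+M)} .$$

Markov's inequality completes the proof. □

Let $\tau$ be the largest expected number of generations until the population is uniform when mutation is switched off. The maximum is taken over all initial populations.

**Lemma 4**
One has $\tau\le n^{n-1}$ and $\tau\le l2^{n-1}$. If $\max f\le e^\sigma\min f$ with $0<\sigma\le1/10$, then also $\tau\le2l\sigma^{-2}e^{3\sigma n}$.

*Proof:*
The first bound comes from collapses. For the others, note that a position on which all individuals agree keeps this property. It therefore suffices to bound the expected time for one position and multiply by $l$.

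Let $x\in(0,1)$ be the frequency of ones at that position. Crossover preserves $x$. Given the result of crossover, $nx'$ is binomial with some success probability $y$. Since $y^n+(1-y)^n\ge2^{1-n}$, the second bound follows.

In the last case $y\ge x+K'(-\sigma)$. The bounds on $K''$ give

$$Ee^{3\sigma n(x'-x)}\ge e^{n(K(2\sigma)-K(-\sigma))}\ge1+nu\sigma^2\ge1+\sigma^2/2 .$$

Thus $e^{3\sigma nx}\in[1,e^{3\sigma n}]$ gains at least $\sigma^2/2$ per generation in expectation until absorption. □

Mutation is now switched on again. An *excursion* begins with a generation that starts from a uniform population and flips at least one bit. It ends with the first generation, possibly the same one, that produces a uniform population. Let $Y_j$ be the string present after the $j$-th excursion. Embedded chains of this kind are standard for rare mutations [19].

Every uniform population starts an excursion with the same probability $q=1-(1-p)^{nl}$. Hence the stationary law $\nu$ of $(Y_j)$ is $P_\infty$ conditioned on uniformity. Let $N$ be the number of flips in an excursion, and put

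$$\delta=nlp(\tau+1).$$

**Lemma 5**
Let $\delta\le1/2$.

(a) $P\{N>j\}\le\delta^j$. The expected length of an excursion is at most $2(\tau+1)$, and so is the expected time to reach a uniform population from any start. Moreover, $P_\infty\{X\text{ is not uniform}\}\le2\delta$.

(b) Given $Y_0=b$, there is a string $\tilde Y$ that equals $Y_1$ on the event $\{N=1\}$ and has the following law. It equals each neighbor $b'$ of $b$ with probability $\rho\big(\log\frac{f(b')}{f(b)}\big)/l$, and it equals $b$ otherwise.

*Proof:*
Carry out the $nl$ mutation trials of each generation in uniformly random order. After any flip, consider the run in which all later flips are suppressed. It reaches a uniform population within an expected $\tau+1$ generations, counting the current one. The expected number of flips suppressed up to then is therefore at most $\delta$.

The true run agrees with this run until the next flip. So a further flip occurs in the excursion with conditional probability at most $\delta$, and each flip adds at most $\tau+1$ to the expected length. The same reasoning applies to an arbitrary start. Summing the geometric series gives the time bounds. The last claim of (a) follows because excursions start at rate at most $q\le nlp$.

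For (b), suppress all flips after the first and let $\tilde Y$ be the outcome. The first flip creates a uniformly distributed neighbor $b'$. Conservative crossover cannot change the number of its copies, so this number follows the chain (4). □

## 4 Markov Chain Analysis of the Ratchet

The sawtooth can be absorbed into a weighted distance from $z$.

**Lemma 6**
Let $f$ be as in (2), with $0<s\le1$ and $g$ an $s^3/100$-smooth function. Assume $\Gamma>0$ and $\delta\le1/2$. There are sequences $w_k>0$ and $\mu_k\ge1$ of period 3, depending only on $n$ and $s$, with $\mu_0=1$ and the following property. Put $V(b)=w_1+\dots+w_{k(b)}$ and $W=\max_kw_k$. Then, with $k=k(b)$,

$$E_bV(Y_1)-V(b)\le\mu_k\Big[\Big(1-\frac kl\Big)e^{-\Gamma}-\frac kl\Big]+4W\delta . \tag{7}$$

In the range of Corollary 1(b), $W\le ne^{6ns}$.

*Proof:*
Put $\Delta_k=s$ if $[k]\neq0$, and $\Delta_k=-2s$ if $[k]=0$. A step from distance $k$ to distance $k-1$ changes $\log f$ by at least $\Delta_k-\eta$, so it is fixed with probability at least $\alpha_k=\rho(\Delta_k-\eta)$. A step from $k-1$ to $k$ is fixed with probability at most $\beta_k=\rho(\eta-\Delta_k)$. Define

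$$\mu_k=\exp\{[k]\,(\psi(s-\eta)-\Gamma)\},\qquad w_k=\mu_k/\alpha_k .$$

Since $3\Gamma\le2\psi(s-\eta)$, one has $\mu_k\ge1$. Since $\alpha_k/\beta_k=e^{\psi(\Delta_k-\eta)}$, definition (6) gives $\beta_{k+1}w_{k+1}=e^{-\Gamma}\mu_k$ for each of the three residues. By Lemma 5(b),

$$E_bV(\tilde Y)-V(b)\le\Big(1-\frac kl\Big)\beta_{k+1}w_{k+1}-\frac kl\alpha_kw_k ,$$

which is the first term in (7). Replacing $\tilde Y$ by $Y_1$ costs at most

$$W\,E[N+1;\,N\ge2]\le W\Big(3\delta+\frac{\delta^2}{1-\delta}\Big)\le4W\delta .$$

Finally, $\alpha_1=\alpha_2\ge1/n$ and $\mu_k\le e^{2\psi(s-\eta)}$, while $\alpha_3\ge e^{-\psi(2s+\eta)}/n$ and $\mu_3=1$. This gives the bound on $W$. □

The first main result follows.

**Theorem 1**
For every $s\in(0,s_1]$ there is $n_1(s)$ with the following property. Let $g$ be any $s^3/100$-smooth function on $\mathbb B^l$, let $z$ be any string, and let $f$ be given by (2). Suppose that

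$$n\ge\max\{n_1(s),\,60s^{-3}\log(4l)\}\qquad\text{and}\qquad p\le3^{-n}l^{-2}.$$

Then, for every conservative crossover operator,

$$\lim_{t\to\infty}P\{X_t=(z,\dots,z)\}\ge1-3l\,e^{-ns^3/60}.$$

The expected number of generations to reach $(z,\dots,z)$ from any population is at most $7le^{6ns}/p$. If $\max f\le e^{3s}\min f$, the condition on $p$ may be replaced by $p\le e^{-18ns}l^{-2}$.

*Proof:*
By Lemma 4, $\delta\le n(2/3)^n$ under the first condition on $p$, and $\delta\le ns^{-2}e^{-9ns}$ under the second. As $s\le1/30$, in both cases $\delta\le e^{-8ns}/(4n)$ once $n_1(s)\ge n_0(s)$ is large enough. Hence

$$4W\delta\le e^{-2ns}\le e^{-\Gamma}\le\frac1{4l}.$$

For $k\ge1$ the bracket in (7) is at most $e^{-\Gamma}-1/l<0$. Therefore, for all $b$,

$$E_bV(Y_1)-V(b)\le2e^{-\Gamma}-\frac1l\,\mathbf 1\{b\neq z\}.$$

The left side has mean zero under $\nu$, so $\nu\{b\ne z\}\le2le^{-\Gamma}$. Nonuniform populations have limit probability at most $2\delta\le e^{-\Gamma}$. This proves the first claim.

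Away from $z$ the drift is at most $-1/(2l)$, and $0\le V\le lW$. So $z$ is reached after at most $2l^2W$ excursions on average. An excursion together with the wait before it takes expected time at most $1/q+2(\tau+1)\le3/(nlp)$. Reaching the first uniform population takes expected time at most $1/(nlp)$. The total is at most $7l^2W/(nlp)\le7le^{6ns}/p$. □

Fix $s$, and take $n=\lceil120s^{-3}\log(4l)\rceil$ and $p=3^{-n}l^{-2}$. Then $1/p$ and the hitting time are polynomial in $l$, with a degree that depends on $s$. The limit probability of $(z,\dots,z)$ is $1-O(1/l)$.

If $z$ minimizes $g$, then $f(z)\le e^{2s}\min f$, so the CGA approximately *minimizes* the function it is asked to maximize. For example, let $|b|$ be the number of ones in $b$. One may take $g(b)=l+|b|$ with $l\ge100s^{-3}$. One may also take $g(b)=\exp(s^3|b|/100)$, for which $f^*/f(z)$ is exponentially large in $l$.

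It can now be decided when the gap in (1) closes. The sufficiency part below is a routine argument in the spirit of [6]. The new part is the necessity.

**Theorem 2**
Let $(p_n)$ be a sequence in $(0,1/2]$. The CGA without crossover, with population size $n$ and mutation probability $p_n$, satisfies

$$\lim_{n\to\infty}\,\lim_{t\to\infty}P\{Z_t=f^*\}=1\quad\text{for every $l$ and every $f$}$$

if and only if $p_n^{1/n}\to1$. If this condition fails, there is a function on $\mathbb B^3$ for which the inner limit tends to zero along a subsequence, under every conservative crossover operator.

*Proof:*
Suppose that $p_n\le e^{-an}$ for some $a>0$ and infinitely many $n$. Choose $s=\min\{s_1,a/19\}$ and $z=000$. Let $g(111)=e^{s^3/100}$, and let $g=1$ elsewhere. Then $111$ is the only maximizer of (2), and $\max f\le e^{3s}\min f$. For all large $n$ in the subsequence, the last part of Theorem 1 gives $P_\infty\{Z=f^*\}\le9e^{-ns^3/60}$.

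Conversely, let $p_n^{1/n}\to1$. Fix $f$, and choose $R>1$ such that nonoptimal strings have fitness at most $f^*/R$. Choose $p_0,\alpha>0$ so small that $q_0R'>1$, where

$$q_0=(1-p_0)^l,\qquad R'=\frac R{1+2\alpha(R-1)} .$$

Let $I$, $J$ and $I'$ be the numbers of optimal individuals before mutation, after mutation and after selection.

Mutation makes each individual optimal with probability at least $p^l$, independently of the others. Also $P\{I'=0\mid J\}\le e^{-J}$. From every state, therefore,

$$P\{I'=0\}\le(1-p^l/2)^n. \tag{8}$$

This settles the indices $n$ with $p_n\ge p_0$.

Now let $p<p_0$, $n\ge1/\alpha$ and $I\ge1$, and put $i=\min\{I,\lceil\alpha n\rceil\}$. Then $J$ dominates a binomial variable $J'$ with parameters $i$ and $q_0$. Each draw is optimal with probability at least $R'J'/n$. Hence

$$Ee^{-\theta I'}\le\big[1-q_0+q_0\exp\{-R'(1-e^{-\theta})\}\big]^i\le e^{-\theta i}$$

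for a small $\theta>0$ that depends only on $q_0$ and $R'$.

The drift of $e^{-\theta I}$ is thus at most $e^{-\theta\alpha n}$ when $I\ge1$. By (8) it is at most $-(1-e^{-\theta})p^l/2$ when $I=0$. Its stationary mean is zero, so

$$P_\infty\{I=0\}\le\frac{2e^{-\theta\alpha n}}{(1-e^{-\theta})\,p_n^l},$$

and this tends to zero. □

The results so far concern large populations. The ratchet also works in small ones, and it does not need mutations to be rare.

**Theorem 3**
Fix $n$ and consider one of the following settings.

(a) $n\ge3$, the crossover is conservative, $s>0$ is sufficiently small depending on $n$, and $p\le c/l$ with $c>0$ sufficiently small depending on $n$ and $s$.

(b) $n\ge2$, there is no crossover, and $p=c/l$ with an arbitrary constant $c>0$. The parameter $s\neq0$ is sufficiently small in modulus and has a suitable sign, both depending on $n$ and $c$.

Then there are $\eta,\kappa,\theta>0$ such that, for all large $l$, every $z$ and every $\eta$-smooth $g$, the CGA on (2) satisfies

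$$P_\infty\{\text{some individual $b$ has }H(b,z)\ge(\tfrac12-\kappa)l\}\le e^{-\theta l}.$$

*Proof:*
In both settings Lemma 3 is applied to an embedded chain, with $d=(\frac12-3\kappa)l$.

*Setting (a).* Use the excursion chain and $\eta=s^3/100$. By Corollary 1(a), $\Gamma>0$. So there are $\kappa,\varepsilon>0$ such that the bracket in (7) is at most $-2\varepsilon$ for $k\ge d$. Since $\delta\le cn(n^{n-1}+1)$, a small $c$ ensures $\delta\le1/2$ and $4W\delta\le\varepsilon$. The function $U=3V/(w_1+w_2+w_3)$ differs from $k$ by a bounded amount, and $H(b,Y_1)\le N$ has a geometric tail. Hence Lemma 3 applies.

*Setting (b), step 1: a process on the integers.* For $x\in[0,1]$ consider $n$ individuals in $\mathbb Z$. Mutation adds to each an independent copy of $\xi=\xi_+-\xi_-$, where $\xi_+$ and $\xi_-$ are independent Poisson variables with means $c(1-x)$ and $cx$. Selection uses the fitness $e^{-s[k]}$.

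Start all individuals at $a\in\{0,1,2\}$, and let $a+D$ be their common value at the first collapse. Put $Q(a,a')=P\{[a+D]=a'\}>0$ and $\bar D(a)=ED$. Let $v(s,x)$ be the mean of $\bar D$ under the stationary law of $Q$. Let $h=h_{s,x}$ be the solution of

$$\bar D+Qh-h=v,\qquad h(0)=0. \tag{9}$$

The functions on $\mathbb Z^n$ that are affine on every coset of $3\mathbb Z^n$ form a finite-dimensional space. Let $\mathbf A\varphi$ and $\mathbf B\varphi$ be the expectation of $\varphi$ after one generation, restricted to the event of no collapse and of a collapse, respectively. Selection sees only residues, so both operators preserve this space. Their matrix entries are smooth in $(s,x)$ and rational in $e^s$. They have limits as $s\to\infty$, which describe selection uniformly among the individuals of least residue.

Each generation is a collapse with probability at least $n^{1-n}$, and the increments have finite variance. Hence $\mathbf A^t\to0$, also for $s=\infty$. The expectation of $\varphi$ at the first collapse is $(\mathbf I-\mathbf A)^{-1}\mathbf B\varphi$, and this formula yields $Q$ and $\bar D$. Consequently $v$ and $h$ are smooth in $(s,x)$, and $v(s,\frac12)$ is a rational function of $e^s$ with limit $v(\infty,\frac12)$.

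*Step 2: this function is not zero.* Let $x=\frac12$ and $s=\infty$. By symmetry one may write

$$r_0=P\{[\xi]=0\},\qquad r_1=P\{[\xi]=1\}=P\{[\xi]=2\},$$

$$e_1=E[\xi;[\xi]=1]=-E[\xi;[\xi]=2],$$

and $E[\xi;[\xi]=0]=0$. With $\omega=e^{2\pi i/3}$, the identities $E\omega^\xi=e^{-3c/2}$ and $E\xi\omega^\xi=\frac c2(\omega-\bar\omega)e^{-3c/2}$ show that $r_0>r_1$ and $e_1>0$.

After each selection all individuals have the same residue. This residue is a Markov chain with transition probabilities

$$T_{02}=T_{12}=r_1^n,\qquad T_{10}=T_{20}=1-(1-r_1)^n,$$

$$T_{01}=(2r_1)^n-r_1^n,\qquad T_{21}=(r_0+r_1)^n-r_0^n .$$

The displacement $D$ is the sum of the increments along one line of descent. Given all residues and all draws, an increment has mean $0$, $e_1/r_1$ or $-e_1/r_1$, according as the residue changes by $0$, $+1$ or $-1$ modulo 3.

By the ergodic theorem, $v(\infty,\frac12)$ is therefore a positive multiple of the stationary current of $T$ around the cycle $0\to1\to2\to0$. For a three-state chain this current has the sign of

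$$T_{01}T_{12}T_{20}-T_{10}T_{21}T_{02}=T_{12}T_{20}\,(T_{01}-T_{21}).$$

The function $r\mapsto(r+r_1)^n-r^n$ is strictly increasing for $n\ge2$, so $T_{01}<T_{21}$. Hence $v(\infty,\frac12)<0$.

*Step 3: the choice of $s$.* By steps 1 and 2, $v(s,\frac12)$ has only finitely many zeros. The reflection $k\mapsto2-k$ shows that it is odd in $s$. It is thus negative for all small $s$ of one sign.

Further, $v(0,x)=n^{n-1}c(1-2x)$, so $\partial v/\partial x<0$ on $[0,1]$ for small $|s|$. Fix an $s$ with both properties. Then there are $\kappa,\varepsilon>0$ with $v(s,x)\le-2\varepsilon$ for all $x\ge\frac12-3\kappa$.

*Step 4: return to the CGA.* Let $Y_j$ now be the string at the $j$-th collapse. The time between collapses has a geometric tail, and the number of flips per generation is binomial with mean $nc$. So the number of flips between collapses has an exponential tail, uniformly in $l$.

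Fix $Y_0=b$ and $x=k(b)/l$. The law of $k(Y_1)-k(b)$ approaches that of $D$, started at $a=[k(b)]$, in total variation as $l\to\infty$ and $\eta\to0$. The convergence is uniform in $b$, $z$ and $g$. To see this, couple the two processes for $L$ generations.

* In each mutation of one individual, count the flips where $b$ agrees with $z$ and the flips where it differs. By Poisson approximation these counts can be made equal to $\xi_+$ and $\xi_-$, except with probability $c^2/l$.
* Except with probability $(ncL)^2/l$, no position is flipped twice in the whole run. The distances from $z$ then change exactly by $\xi_+-\xi_-$.
* While at most $L'$ flips have occurred, the factor $g$ changes each selection probability by a factor of at most $e^{2\eta L'}$.

Let first $l\to\infty$ and $\eta\to0$, then $L'\to\infty$, and then $L\to\infty$. This proves the claimed convergence.

Put $U(b)=k(b)+h_{s,k(b)/l}([k(b)])$. Both displacements have uniformly bounded second moments, and $h$ is bounded and Lipschitz in $x$. By (9),

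$$E_bU(Y_1)-U(b)=v(s,x)+o(1).$$

This is at most $-\varepsilon$ for $k(b)\ge d$, once $l$ is large and $\eta$ is small. Hence Lemma 3 applies.

*Conclusion in both settings.* The stationary law $\nu$ of the embedded chain gives exponentially small weight to $\{k\ge(\frac12-2\kappa)l\}$. In the stationary CGA, the probability that a given generation ends in a collapse onto $b$ is at most $\nu(b)$.

Consider the last $\lfloor\kappa l/(2nc)\rfloor$ generations. Except with exponentially small probability, they contain a collapse, all their collapses are onto strings with $k<(\frac12-2\kappa)l$, and they contain at most $\kappa l$ flips. After a collapse, individuals can differ from the collapsed string only at positions flipped since then. All individuals therefore have $k<(\frac12-\kappa)l$. □

**Corollary 2**
Let $\epsilon>0$. In either setting of Theorem 3, with $e^{3|s|}\le1+\epsilon$, there are objective functions on $\mathbb B^l$ with $\max f\le(1+\epsilon)\min f$ for which a fraction $\frac13-o(1)$ of all strings is optimal, while

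$$\lim_{t\to\infty}P\{Z_t=f^*\}\le e^{-\theta l}$$

for all large $l$.

*Proof:*
One may assume $\eta\le|s|$. Put $g(b)=e^\eta$ if $k(b)\ge(\frac12-\kappa)l$, and $g(b)=1$ otherwise. The first set contains a fraction $1-o(1)$ of all strings. The maximizers of (2) are its members with the favored residue, and these are asymptotically a third of all strings. Theorem 3 gives the bound. □

On these functions a single random guess is optimal with probability close to $1/3$. In the limit, the whole population of the CGA is exponentially unlikely to contain an optimum.

## 5 Discussion of results with respect to the Boltzmann law

As $p\to0$, the excursion chain tends to the chain described in Lemma 5(b). If $\psi(s)=\beta s$, that chain is reversible, with stationary weights $f(b)^\beta$. The Boltzmann law of [9] amounts to keeping only the linear term in Lemma 1. Any law of this form gives the sawtooth a bounded influence for fixed $n$, and it concentrates on the global optimum as $\beta\to\infty$.

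For $n=2$ one finds $\rho(s)=1/(1+e^{-2s})$, so the law is exact in the limit $p\to0$. The condition $n\ge3$ in Theorem 3(a) is therefore necessary. For $n=3$, solving the two linear equations for the absorption probabilities gives, with $r=e^s$,

$$e^{\psi(s)}=r^3\,\frac{8r^3+48r^2+6r+1}{r^3+6r^2+48r+8}.$$

Hence $\psi(s)=4s-\frac2{63}s^3+O(s^5)$, in agreement with Lemma 1.

The relative error of the linear approximation is only of order $s^2$, which agrees with its accuracy as reported in [11]. But the linear terms cancel over each period of the sawtooth, whereas the cubic terms leave the remainder $6\gamma_ns^3$. This remainder has the same sign in every period, and a path through $\mathbb B^l$ crosses up to $l/3$ periods. Thus an approximation that is accurate for every single substitution can misplace almost all of the limit distribution.

## 6 Conclusions

The nonconvergence of the CGA is more than a fluctuation around good solutions. In the parameter ranges of Theorem 1, its limit distribution can be concentrated on any chosen string by an arbitrarily small relative change of a slowly varying objective function. Without crossover, enlarging the population repairs this for all objective functions precisely when the mutation probability is subexponentially small in the population size. The variants in [1] that record the best solution still converge, since their convergence needs only irreducibility.

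The results are asymptotic, and no practical values are claimed for the constants. Two questions remain open here. The first is whether Theorem 3(b) holds with the usual crossover operators, and whether its sign is always $s>0$. The second concerns the threshold in Theorem 2 when crossover is present. There $p_n^{1/n}\to1$ has been shown to be necessary, but not sufficient.
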